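# THE NUMBER OF BIVARIATE K-MEANS CLUSTERS THAT CAN MEET AT A POINT

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: k-means clusters; within cluster sum of squares; vertex degree; second variation; circular sectors.

## ABSTRACT

A compact convex region in $R^2$ with a uniform density is divided into $k$ clusters whose within cluster sum of squares is a local minimum. It is shown that, for every $k$, at most five clusters meet at an interior point and at most three at a boundary point. Both bounds are best possible. Five equal sectors are proved to be the globally optimal 5-means partition of a disc, and three equal sectors are locally optimal for a half-disc. The bounds extend to optimal partitions for continuous positive densities when $k$ is large. Without convexity of the region there is no bound.

## 1. INTRODUCTION

Let $\mathcal A$ be a compact convex region in $R^2$ with non-empty interior, and let $f$ be a bounded positive density on $\mathcal A$. Given points $\mu_1,\dots,\mu_k$, the cluster $C_j$ consists of the points of $\mathcal A$ that are at least as near to $\mu_j$ as to any other $\mu_i$. The within cluster sum of squares is

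$$WSS=\int_{\mathcal A}\min_{1\le j\le k}|x-\mu_j|^2 f(x)\,dx .$$

The partition is *optimal* if the $\mu_j$ minimize $WSS$. It is *locally optimal* if they are distinct points of $\mathcal A$ and no sufficiently small displacement of them lowers $WSS$. Optimal partitions are locally optimal (Graf and Luschgy (2000), Section 4). In either case $\mu_j$ is the mean of $C_j$, and so is interior to $C_j$. The *degree* of a point is the number of clusters that contain it.

For uniform densities, Wong (1981) shows that the optimal $WSS$ is asymptotically that of $k$ regular hexagons, a result which goes back to L. Fejes Tóth (1953). In order to count edges, Wong passes in his Lemma 2 to "3-edge" partitions, whose interior vertices all have degree three, at an arbitrarily small cost in $WSS$. This leaves open which degrees the optimal partition itself can have, and the question does not seem to have been taken up. For planar partitions of least perimeter the answer is three (Morgan, 1994). For k-means, the condition that each $\mu_j$ be a cluster mean gives no bound at all, because any number of equal sectors of a disc satisfy it.

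The closest earlier results concern the shapes of the clusters. G. Fejes Tóth (2001) and Gruber (2001) show that most optimal clusters are nearly regular hexagons when $k$ is large, and Tisdell, Choksi and Lu (2025) study the number of exceptional clusters on closed surfaces. These results do not describe the exceptional vertices. The separation and covering estimates of Gruber (2004) imply a bound on the degree in optimal partitions, but with an unspecified constant. Choksi and Lu (2020) bound the number of faces of optimal clusters in three dimensions.

In this paper, the largest possible degree is determined. In Section 2, it is shown to be at most five in the interior and at most three on the boundary. In Section 3, both bounds are shown to be attained, the first by a globally optimal partition of the disc. Sector partitions of the disc are familiar from computations with small $k$ (see Roychowdhury, 2018), but no earlier proof that five sectors are globally optimal appears to be available.

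## 2. AN UPPER BOUND FOR THE DEGREES OF THE VERTICES OF A K-MEANS PARTITION

The main result is the following.

**Theorem 1:**

Let $v$ be a point of degree $n$ in a locally optimal partition of the compact convex region $\mathcal A$. Suppose that $\sup f\le 1.02\inf f$ on some neighbourhood in $\mathcal A$ of the union of the $n$ clusters containing $v$.

(i) If $v$ is interior to $\mathcal A$, then $n\le5$.

(ii) If $v$ is a boundary point at which $\mathcal A$ has interior angle $\Theta\le\pi$, then $n<1+3\Theta/\pi$. In particular, $n\le3$.

(Remark: The condition on $f$ holds everywhere for the uniform density. No restriction is placed on $k$, or on the means of the clusters that do not contain $v$.)

The proof moves the means around $v$ alternately towards $v$ and away from it. Such a move costs an amount proportional to the masses of the clusters, and it gains an amount that comes from reassigning points near their edges. Cost and gain are compared separately in each angle between consecutive means. The main difficulty is that other clusters may cut the edges at $v$ short.

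We may assume that $n\ge3$ in (i) and $n\ge2$ in (ii). Take $v$ as the origin, and scale so that the $n$ means lie on the unit circle. All other means then lie strictly outside it. Multiply $f$ by a constant so that $1\le f\le1.02$ on the given neighbourhood.

The rays from $v$ through the $n$ means divide the angle of $\mathcal A$ at $v$ into *gaps*. An *inner gap* lies between two consecutive means, and its angle is written $2\alpha$. In case (ii) there are also two *end gaps*, each lying between a mean and a side of the tangent cone of $\mathcal A$. The angle of an end gap is written $\beta$. A gap is *narrow* if $\alpha\le\pi/3$ or $\beta\le\pi/3$ respectively, and *wide* otherwise.

**LEMMA 1**

Let $M$ be a non-empty set of means at $v$, each lying between two narrow gaps. Suppose that signs can be attached to the members of $M$ so that any two adjacent to the same gap have opposite signs. Let $e$ be the number of end gaps adjacent to members of $M$. Then the gaps adjacent to members of $M$ have total angle greater than $\frac{\pi}{3}\left(|M|-\frac e2\right)$.

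Its proof rests on three auxiliary lemmas. The first is the known second variation of $WSS$ (Pollard, 1982; Iri, Murota and Ohya, 1984; Liu et al., 2009), put in a form that requires no smoothness of $f$.

**Lemma 1.1**

Suppose that the $\mu_i$ are distinct and are the means of their clusters. Let $m_i=\int_{C_i}f$. For vectors $u_1,\dots,u_k$, put

$$G(u)=\sum_{i<j}\frac1{|\mu_i-\mu_j|}\int_{C_i\cap C_j}\big[(x-\mu_i)\cdot u_i-(x-\mu_j)\cdot u_j\big]^2\,ds,$$

where $ds$ is arc length. Then

$$WSS(\mu+\tau u)=WSS(\mu)+\tau^2\sum m_i|u_i|^2-\int_{\mathcal A} S_\tau f\,dx ,$$

where $S_\tau\ge0$ and $\int_{\mathcal A}S_\tau\,dx=\tau^2G(u)+o(\tau^2)$, uniformly for bounded $u$. For small $\tau$, $S_\tau$ vanishes outside any given neighbourhood of the clusters with $u_i\neq0$.

*Proof.*

For $x\in C_i$, let $S_\tau(x)=|x-\mu_i-\tau u_i|^2-\min_j|x-\mu_j-\tau u_j|^2$. The identity holds because $\mu_i$ is the mean of $C_i$.

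Clearly $S_\tau=O(\tau)$. If $S_\tau(x)>0$, then for some $j\ne i$ with $(u_i,u_j)\neq(0,0)$, the point $x$ is within $O(\tau)$ of the bisector of $\mu_i$ and $\mu_j$. By compactness, it is also within $o(1)$ of $C_i\cap C_j$. This gives the last assertion. It also shows that the points within distance $\delta$ of a vertex, or of the end of an edge, contribute $O(\delta\tau^2)$.

Along the rest of an edge only two means compete. Let $d=|\mu_i-\mu_j|$, let $b$ be the bracket in $G(u)$, and let $y$ be signed distance from the edge. The two perturbed squared distances differ by $2dy-2\tau b+O(\tau^2)$. The function $S_\tau$ is the absolute value of this difference between $y=0$ and its zero, and it vanishes elsewhere. Its integral across the edge is therefore $\tau^2b^2/d+O(\tau^3)$. Letting $\tau\to0$ and then $\delta\to0$ completes the proof.

Now take $u_i=\pm\mu_i$ for $\mu_i\in M$, with the given signs, and $u_i=0$ otherwise. Since $f\ge1$ near the moving clusters, local optimality and Lemma 1.1 give

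$$G(u)\le\sum_{\mu_i\in M}m_i. \tag{1}$$

Consider a mean $\mu\in M$, its cluster $C$, and one of its two gaps. Use Cartesian coordinates $(r,z)$ in which $v=(0,0)$, $\mu=(1,0)$, and the gap lies in $z>0$. Put $T=\tan\alpha$ for an inner gap and $T=\tan\beta$ for an end gap. Then $C$ lies in $z\le Tr$. For $0\le r\le1$, its upper boundary is the graph of a concave function $p$ with $0\le p(r)\le Tr$. Define

$$L=\int_0^1(3-2r)(Tr-p)\,dr=\int_0^1\big[(1-r)^2+(1-r)\big](T-p')\,dr\ \ge 0 .$$

Since $\mu$ is the mean of $C$, the mass of $C$ equals $\int_C(3-2r)f$, which is at most $1.02\int_C(3-2r)_+$. Also $\int_0^{3/2}(3-2r)r\,dr=9/8$. Hence

$$m\le\sum(1.15\,T-L), \tag{2}$$

where the sum is over the two gaps adjacent to $\mu$.

Suppose that the gap is an inner one, and let $\mu'$ be the mean on its other side. Consider the arc $z=p(r)$, $0<r<\cos^2\alpha$. On it, $0<z\le Tr$ and $r\cos\alpha+z\sin\alpha<\cos\alpha$. The arc therefore lies in the interior of the triangle $v\mu\mu'$, and hence in the interior of $\mathcal A$.

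It follows that the arc is made up of edges between clusters. It begins with the edge shared with $\mu'$. Any later edge is shared with a cluster that does not contain $v$, and whose mean therefore does not move.

Let $G_0$ be the part of $G(u)$ that comes from this arc and, if $\mu'\in M$, from the corresponding arc of $\mu'$. Different gaps use disjoint parts of $G(u)$.

**Lemma 1.2**

For a narrow inner gap, put

$$h(\alpha)=\frac{1+T^2}{2T}\int_0^{\cos^2\alpha}(1-r)^2dr=\frac{1-\sin^6\alpha}{6\sin\alpha\cos\alpha}.$$

If only one of its two means is in $M$, then $G_0+L\ge h(\alpha)$. If both are in $M$, then $G_0+L_1+L_2\ge4h(\alpha)$, where the subscripts refer to the two clusters.

*Proof.*

[I] Put $\eta=p+(1-r)p'$. This is the height above $\mu$ of the tangent line to the arc. It is positive, non-increasing in $r$, and at most $T$. The mean across the edge is at distance $2\eta/\sqrt{1+p'^2}$ from $\mu$. So an edge shared with a fixed mean contributes

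$$(1-r)^2\,\frac{1+p'^2}{2\eta}\,dr \tag{3}$$

to $G(u)$. Since

$$\frac{1+p'^2}{2\eta}\ge\frac{1+p'^2}{2T}\ge\frac{1+T^2}{2T}-(T-p'),$$

the first assertion follows from the second expression for $L$.

[II] Suppose that both means move. Their signs are opposite, so the bracket in $G(u)$ equals $\pm2(1-r)$ on their common edge. That edge contributes $2(1-r)^2(1+T^2)T^{-1}dr$. If it reaches $r=\cos^2\alpha$, the second assertion follows.

Otherwise it ends at an interior point $y$ of $\mathcal A$, with $r=r_0<\cos^2\alpha$. Put

$$s=1-r_0,\qquad \rho=|y-\mu|=\sqrt{s^2+(1-s)^2T^2}.$$

Let $\theta$ be the angle between $\mu-y$ and the continuation of the edge. Then $\alpha\le\theta<\pi/2$ and $\rho\sin\theta=\sin\alpha$. In particular, $\rho\le1$.

A third mean lies on the circle with centre $y$ through $\mu$ and $\mu'$. It is outside the unit circle, so it lies on the arc of central angle $2\theta$ between $\mu$ and $\mu'$. Its bisectors with $\mu$ and $\mu'$ leave $y$ on opposite sides of the continued edge, at positive angles $\theta_1,\theta_2$ with $\theta_1+\theta_2=\theta$. Hence, for $j=1,2$,

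$$\Delta_j:=T-p_j'(r_0+)\ge\tan\alpha-\tan(\alpha-\theta_j)\ge\frac{\sin\theta_j}{\cos\alpha},$$

and so $\Delta:=\Delta_1+\Delta_2\ge\sin\theta/\cos\alpha=T/\rho$.

[III] Put $N=\int_{r_0}^{\cos^2\alpha}(1-r)^2dr$, so that $N\le s^3/3$. For $r_0<r<1$ we have $0<\eta_j\le T-s\Delta_j$. Therefore

$$\frac1{2\eta_1}+\frac1{2\eta_2}\ge\frac{2}{2T-s\Delta}\ge\frac{2s\Delta}{T^2}\ge\frac{2s}{T\rho}.$$

By (3), the two arcs beyond $y$ contribute at least $2sN/(T\rho)$ to $G_0$. By concavity of $p_1$ and $p_2$,

$$L_1+L_2\ge\Delta\Big(\frac{s^3}3+\frac{s^2}2\Big)\ge\frac T\rho\Big(1+\frac3{2s}\Big)N .$$

These two amounts must make up for the missing part of the common edge, which is $2N(1+T^2)/T$. It is thus enough to show that

$$s+T^2\Big(\frac12+\frac3{4s}\Big)\ge\rho+\rho T^2 .$$

Now $\rho\le s+(1-s)^2T^2/(2s)$ and $\rho T^2\le T^2$. With these bounds the inequality reduces to $1-s+s^2\le 3/2$, which holds for $0\le s\le1$.

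**Lemma 1.3**

For $0<\alpha\le\pi/3$ and $T=\tan\alpha$,

$$\text{(a) } 4h(\alpha)-2.3T>\pi-6\alpha,\qquad\text{(b) } h(\alpha)-1.15T>\frac\pi2-6\alpha,\qquad\text{(c) } 1.15T<3\alpha .$$

*Proof.*

By convexity of the tangent, $T\le1.66\alpha$. This gives (c), and also (b) when $\alpha\ge\pi/6$.

For $\alpha\le\pi/6$ we have $6\alpha\ge5.44T$ and $4h\ge\frac{21}{32}(T+T^{-1})$. Hence

$$4h-2.3T+6\alpha\ge\frac{0.656}{T}+3.79T>3.15,\qquad h-1.15T+6\alpha\ge\frac{0.164}{T}+4.29T>1.67 .$$

It remains to prove (a) on $[\pi/6,\pi/3]$. We have

$$4h=\tfrac23\big(\cot\alpha+\tfrac34\sin2\alpha-\tfrac18\sin4\alpha\big).$$

Also $\cot\alpha\ge2.4-1.8\alpha$, since the difference is least when $\cos\alpha=2/3$ and exceeds $0.008$ there. The second derivative of $\frac34\sin2\alpha-\frac18\sin4\alpha$ is $(4\cos2\alpha-3)\sin2\alpha$, which is negative on this interval. Replacing $\cot\alpha$ by $2.4-1.8\alpha$ therefore gives a concave lower bound for $4h-2.3T+6\alpha$. Its values at the endpoints are $3.146\ldots$ and $3.148\ldots$, and both exceed $\pi$.

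*Proof of Lemma 1.*

By (2), the difference $G(u)-\sum_M m_i$ is at least a sum of one term for each gap adjacent to $M$. Let $\omega$ denote the angle of a gap. By Lemmas 1.2 and 1.3, the term exceeds

- $\pi-3\omega$ for an inner gap with two moving means;
- $\pi/2-3\omega$ for an inner gap with one moving mean;
- $-3\omega$ for an end gap.

Each member of $M$ is adjacent to two gaps, so the constants add up to $\frac\pi2(2|M|-e)$. By (1), the whole sum is at most zero. Thus $3\sum\omega>\pi(|M|-e/2)$.

*Proof of Theorem 1.*

[I] Let $M$ consist of all the means at $v$ that lie between two narrow gaps. Alternating signs can be attached to them unless $v$ is interior, every gap is narrow, and $n$ is odd. In that exceptional case, omit one mean from $M$. Lemma 1 then gives $2\pi>(n-1)\pi/3$. So $n<7$, and since $n$ is odd, $n\le5$.

[II] In every other case, each mean at $v$ that is not in $M$ is adjacent to a wide gap. A wide inner gap exceeds $2\pi/3$ and is adjacent to two means. A wide end gap exceeds $\pi/3$ and is adjacent to one. So the wide gaps have total angle at least $(n-|M|)\pi/3$, with strict inequality if $M$ is empty.

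No wide gap is adjacent to a member of $M$. Adding the bound of Lemma 1, we find that the total angle at $v$ exceeds $(n-e/2)\pi/3$. At an interior point $e=0$, and so $n<6$. At a boundary point $e\le2$, and so $\Theta>(n-1)\pi/3$.

**Corollary**

Let $f$ be continuous and positive on the compact convex region $\mathcal A$. There is a $w_0>0$ such that (i) and (ii) hold at every point of every locally optimal partition with $WSS<w_0$. In particular, they hold for the optimal partitions when $k$ is large enough.

*Proof.*

If a point of $\mathcal A$ is at distance at least $\delta$ from every mean, then $WSS\ge c\delta^4$, where $c>0$ depends only on $\mathcal A$ and $f$. So a small $WSS$ forces all clusters to have small diameter. By uniform continuity, Theorem 1 then applies at every point. Finally, the optimal $WSS$ tends to zero as $k\to\infty$.

## 3. EXTREMAL ILLUSTRATIONS

Three examples are given, all with uniform density. The first shows that an optimal partition need not be 3-edge, and that (i) cannot be improved.

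**Theorem 2:**

For the uniform density on a disc, the optimal 5-means partitions are exactly the partitions into five equal sectors.

(Remark: By Theorem 1, six or more equal sectors are not even locally optimal.)

*Proof.*

[I] Take the unit disc $\mathcal D$, and put

$$\alpha=\frac\pi5,\qquad c=\cos\alpha,\qquad R=\frac{2\sin\alpha}{3\alpha}=0.6236595\ldots,\qquad \kappa=Rc=0.5045511\ldots$$

The sector $S$ of polar angles $|\theta|<\alpha$ has area $\alpha$ and mean $(R,0)$.

Minimizing $WSS$ is the same as maximizing $\int_{\mathcal D}\max_i\ell_i$, where $\ell_i(x)=2x\cdot\mu_i-|\mu_i|^2$. We use the standard Lagrangian bound for location problems (Cornuéjols, Fisher and Nemhauser, 1977), with the radial multiplier $\phi(x)=2\kappa|x|-R^2$:

$$\int_{\mathcal D}\max_i\ell_i\le\int_{\mathcal D}\phi+\sum_{i=1}^5\int_{\mathcal D}(\ell_i-\phi)_+=\int_{\mathcal D}\phi+\sum_{i=1}^5H(|\mu_i|). \tag{4}$$

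Here

$$H(r)=\int_{\mathcal D}\big(2rx_1-r^2-\phi\big)_+dx .$$

If $|\mu_i|=R$, then $\{\ell_i>\phi\}$ is a rotated copy of $S$. When all five means have radius $R$, equality holds in (4) exactly when these five sectors tile $\mathcal D$. The theorem will therefore follow from

$$H(r)<H(R)=\tfrac43(R\sin\alpha-\kappa\alpha)=0.06607\ldots\qquad(0\le r\le1,\ r\ne R).$$

Write $a=r-R$, $\sigma=r+R$, $\epsilon=a\sigma$, and $q(\theta)=2(r\cos\theta-\kappa)$. In polar coordinates $(\rho,\theta)$, the integrand of $H$ is $(\rho q-\epsilon)_+$. Since $(R,0)$ is the mean of $S$,

$$\int_S(\rho q-\epsilon)\,dx=H(R)-\alpha a^2. \tag{5}$$

Each of the inequalities (6), (7) and (8) below has a convex left side and a concave right side on the intervals stated. It is enough to check them at the endpoints, and these values are collected in Table 1.

[II] Let $0\le r\le0.43$. Integrating over the whole plane instead of $\mathcal D$ gives

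$$H(r)\le\int_0^{2\pi}\frac{|\epsilon|^3}{6q^2}\,d\theta=\frac{\pi\kappa}{12}\,\frac{(R^2-r^2)^3}{(\kappa^2-r^2)^{3/2}} .$$

Taking $r^2$ as the variable, Table 1 shows that

$$(R^2-r^2)^2<0.62\,(\kappa^2-r^2). \tag{6}$$

Hence $H(r)<\frac{\pi\kappa}{12}(0.62)^{3/2}<0.065$.

[III] Let $0.43\le r<R$. Put $\gamma(y)=\int_0^\pi(\cos\theta-y)_+d\theta$. Then

$$H(r)=4r\int_0^1\rho^2\,\gamma\Big(c+\frac{a(\sigma-2c\rho)}{2r\rho}\Big)d\rho .$$

We have $\gamma'(y)=-\arccos y$, where $\arccos$ is extended by constants outside $[-1,1]$. We claim that $\gamma(y)$ exceeds its tangent line at $c$ by at most $\frac K2(y-c)^2$, where

$$K=K_0=\frac1{\sin\alpha}\ \text{ for } y\le c,\qquad K=K_1=\frac{\alpha}{1-c}\ \text{ for } y\ge c .$$

For $y\le c$, this follows from $\gamma''\le K_0$ on $[-c,c]$, together with $\pi-\alpha<2cK_0$. For $y\ge c$, it follows from the concavity of $\arccos$ on $[c,1]$.

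The tangent line contributes exactly (5). Since $a<0$, the constant $K_1$ is needed only for $\rho>\sigma/(2c)$. Thus $H(r)\le H(R)-\alpha a^2+a^2B/(2r)$, where $B$ is the left side of

$$K_0\Big[(\sigma-c)^2+\frac{c^2}3\Big]+(K_1-K_0)\frac{(2c-\sigma)^3}{6c}<2\alpha r. \tag{7}$$

By Table 1, (7) holds on $[0.43,R]$. Hence $H(r)<H(R)$.

[IV] Let $R<r\le0.9$. Put $D=r^2-\kappa^2$ and $t=\epsilon/D$. Define $\theta_1\in(0,\pi/2)$ by $q(\theta_1)=\epsilon$. Since $q(\alpha)=2ac>\epsilon$, we have $\theta_1>\alpha$. Integrating in $\rho$ and using (5) gives

$$H(r)=H(R)-\alpha a^2+2\int_\alpha^{\theta_1}\Big(\frac q3-\frac\epsilon2\Big)d\theta+\frac{\epsilon^3}3\int_0^{\theta_1}\frac{d\theta}{q^2}.$$

In the first integral the integrand is negative, because $2c/3<\sigma/2$. Also $|q'|=2r\sin\theta\le2\sqrt D$ there. Changing the variable to $q$ shows that this term is at most

$$-\frac{a^2(2c-\sigma)(\sigma-c)}{3\sqrt D}.$$

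The last term can be evaluated. With $Y=r\sin\theta_1$, it equals

$$\frac{\epsilon^2Y}{6D}+\frac{\kappa\epsilon^3}{12D^{3/2}}\log\frac{D-\kappa\epsilon/2+\sqrt D\,Y}{r\epsilon/2}.$$

Since $Y^2=D-\kappa\epsilon-\epsilon^2/4$, we have $Y\le\sqrt D\,(1-\kappa t/2)$. The logarithm is at most $\log(4/(Rt))$. Put

$$\Psi=t\Big(\log\frac4{Rt}-1\Big).$$

The last term is then at most $a^2\sigma^2(1+\kappa\Psi/2)/(6\sqrt D)$. Collecting terms, we find that $H(r)<H(R)$ provided that

$$3(\sigma-c)^2+c^2+\frac\kappa2\sigma^2\Psi<6\alpha\sqrt{r^2-\kappa^2}. \tag{8}$$

As a function of $t$, $\Psi$ is concave and increases up to $t=0.868\ldots$, where it takes its maximum value $0.868\ldots$. Also $t=1-(R^2-\kappa^2)/(r^2-\kappa^2)$ is concave in $r$ and is less than $0.76$ on the present range. Hence $\Psi$ is concave in $r$. At $r=2/3$ its value is $0.6104\ldots$ and its derivative is $5.409\ldots$. Therefore

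$$\Psi\le0.378+5.42\,a\qquad\text{and}\qquad\Psi\le0.87 .$$

Substitute the first bound in (8) on $[R,0.71]$, and the second on $[0.71,0.9]$. The left side is then convex on each interval, and Table 1 proves (8).

[V] Let $0.9\le r\le1$. The set $U$ of points of $\mathcal D$ at which $2rx_1-r^2>\phi$ is convex, and it contains $(0.7,0)$ and $(1,0)$. The centroid of a plane convex set is at least one third of the corresponding width away from each support line (Bonnesen and Fenchel, 1934). So the centroid of $U$ has $x_1\le0.9$. Hence $H'(r)=2\int_U(x_1-r)\,dx\le0$, and $H(r)\le H(0.9)<H(R)$. This completes the proof.

**Table 1**

| Inequality | $r$ | Left side | Right side |
|---|---|---|---|
| (6) | 0 | 0.1513 | 0.1578 |
| (6) | 0.43 | 0.0416 | 0.0432 |
| (7) | 0.43 | 0.5318 | 0.5404 |
| (7) | $R$ | 0.7147 | 0.7837 |
| (8), first bound | $R$ | 1.3792 | 1.3820 |
| (8), first bound | 0.71 | 1.8599 | 1.8832 |
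| (8), second bound | 0.71 | 1.8706 | 1.8832 |
| (8), second bound | 0.9 | 2.6962 | 2.8096 |

The second example shows that the bound of three in (ii) is attained.

**Proposition 1**

For the uniform density on a half-disc, the partition into three equal sectors is locally optimal.

*Proof.*

Take unit radius and $f=1$. Each sector has area $\pi/6$, and its mean has radius $2/\pi$. Adjacent means are at distance $2/\pi$. Let $a_j$ and $b_j$ be the radial and angular components of $u_j$. Put $A_j=a_j-a_{j+1}$ and $B_j=b_j+b_{j+1}$ for $j=1,2$. Then

$$\frac2\pi\Big(\sum m_j|u_j|^2-G(u)\Big)=\frac{|a|^2+|b|^2}3-I(A_1,B_1)-I(A_2,B_2),$$

where

$$I(A,B)=\int_0^1\Big[A\Big(\frac{\sqrt3}2t-\frac2\pi\Big)+\frac{Bt}2\Big]^2dt=(0.1039\ldots)A^2-(0.0296\ldots)AB+\frac{B^2}{12}.$$

The sum of the two values of $I$ is unchanged on passing to $A_\pm=(A_1\pm A_2)/\sqrt2$ and $B_\pm=(B_1\pm B_2)/\sqrt2$. Moreover,

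$$|a|^2\ge A_+^2+\tfrac13A_-^2,\qquad |b|^2\ge\tfrac13B_+^2+B_-^2 .$$

The forms $\frac13A^2+\frac19B^2-I$ and $\frac19A^2+\frac13B^2-I$ are both positive definite, by the coefficients just given. So the second variation is positive definite, and Lemma 1.1 gives a strict local minimum.

The third example shows that convexity cannot be replaced by the weaker conditions on the region used in Wong (1981).

**Proposition 2**

For every $n\ge3$ there is a region, with connected interior and boundary of finite length, whose optimal $n$-means partition under the uniform density has an interior point of degree $n$.

*Proof.*

Let $\zeta_1,\dots,\zeta_n$ be the $n$th roots of unity. Take the discs of radius $\delta$ about them, together with the $\varepsilon$-neighbourhoods of the segments $[0,\zeta_j]$.

Fix $\delta$ small. For the discs alone, optimality requires a mean near each disc. Each disc then lies in a single cluster, so the optimal means are the $\zeta_j$. By compactness, the optimal means of the whole region, suitably labelled, tend to the $\zeta_j$ as $\varepsilon\to0$.

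Consider two configurations $\mu,\mu'$ within a small distance $\eta$ of $\zeta$. A point of the region that they assign differently is within $O(\eta+\varepsilon)$ of the origin. It is also within $O(|\mu-\mu'|)$ of one of finitely many lines. Each cluster contains a whole disc, so the map that replaces a configuration by its cluster means has Lipschitz constant $O(\eta+\varepsilon)$. For small $\eta$ and $\varepsilon$, this map has at most one fixed point within $\eta$ of $\zeta$.

The optimal set of means is therefore unique, and hence invariant under rotation through $2\pi/n$. All $n$ means are then equidistant from the origin, which lies in every cluster.

Two questions remain. Proposition 1 concerns local optimality only, so it is not shown here that a globally optimal partition of a convex region can have a boundary point of degree three. Nor is it decided whether degrees four and five continue to occur in the optimal partitions of a fixed convex region as $k\to\infty$.
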